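# How many sublinear terms does a multi-timescale model need? A lower bound and a matching construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the tail probability $\xi_n(u)=\mathbb P(A(\psi_nB(\varphi_n))\ge un)$, where $A(\cdot)$ is a light-tailed Lévy process with positive mean, $B(\cdot)$ is an independent light-tailed subordinator, and $\varphi_n\psi_n=n$. Heemskerk and Mandjes found that its exponent may contain sublinear terms, with one sequence of coefficients in the fast regime and another in the slow regime. We determine how sparse these sequences can be. Suppose that neither process is deterministic and that the limiting twisting factors of both regimes exist. Then the two sequences are, up to signs, values of one entire function, and each changes sign on a set of positive lower density. For $\varphi_n=n^f$, the number of terms in the exponent is therefore of exact order $1/|f-1|$ as $f\to1$. Conversely, given two sets of positive lower density, all but finitely many non-zero coefficients can be confined to them by adding arbitrarily small subordinators, depending on $u$, to $A(\cdot)$ and $B(\cdot)$. Finally, we construct an overdispersed Poisson model without a slow-regime twisting factor which, at a given level $u$, has a single sublinear term throughout the fast regime.

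## 1. Introduction, preliminaries, notation, literature

Let $A(\cdot)$ be a real Lévy process and $B(\cdot)$ an independent subordinator, neither of them deterministic. We assume that the exponents
$$\alpha(\vartheta):=\log\mathbb E\,e^{\vartheta A(1)},\qquad \beta(\vartheta):=\log\mathbb E\,e^{\vartheta B(1)}$$
are finite near the origin and that $a:=\alpha'(0)>0$. Write $b:=\beta'(0)$ and fix $u>ab$. For positive sequences with $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$, put
$$C_n:=A(\psi_nB(\varphi_n)),\qquad \xi_n(u):=\mathbb P(C_n\ge un).$$
Heemskerk and Mandjes [9] analyzed $\xi_n(u)$ in the *fast regime* $\psi_n\to0$ and the *slow regime* $\psi_n\to\infty$. Their results are expressed through two limiting twisting factors, whose existence we make explicit.

**Assumption 1.** (i) The equation $b\alpha'(\vartheta)=u$ has a solution $\vartheta^\star$ in the interior of the domain of $\alpha$. (ii) The equation $a\beta'(t)=u$ has a solution $t^\star$ in the interior of the domain of $\beta$.

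In the notation of [9], $t^\star=a\tau^\star$. The assumption holds for all $u>ab$ if $\alpha'$ and $\beta'$ are unbounded above, as they are for Poisson and Gamma processes.

#### Sublinear terms

For $\psi>0$ let $\vartheta=\vartheta(\psi)$ be the positive solution of
$$\beta'(\psi\alpha(\vartheta))\,\alpha'(\vartheta)=u,\tag{1}$$
and define $\Lambda(\psi):=\beta(\psi\alpha(\vartheta))-u\psi\vartheta$. The exponential part of $\xi_n(u)$ is $\exp(\varphi_n\Lambda(\psi_n))$. For small and large $\psi$, respectively,
$$\Lambda(\psi)=\sum_{k\ge1}\bar v_k\psi^k,\qquad \Lambda(\psi)=\sum_{k\ge0}\bar w_k\psi^{-k}.\tag{2}$$
The leading coefficients are $\bar v_1=b\alpha(\vartheta^\star)-u\vartheta^\star<0$ and $\bar w_0=\beta(t^\star)-ut^\star/a<0$. The others produce the sublinear terms of [9, Thms. 1 and 2].

To count these terms, take $\varphi_n=n^f$ with $f>0$ and $f\ne1$. Let $T(f)$ be the least $T$ for which there are real numbers $c_j,e_j$ such that
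$$\log\xi_n(u)=\sum_{j=1}^{T}c_jn^{e_j}+O(\log n).$$
The formulas of [9] use at most $1+1/|f-1|$ terms. This is only an upper bound on $T(f)$, since the coefficients combine derivatives of $\alpha$ and $\beta$ with both signs and may vanish. We ask how much cancellation is possible.

#### Contributions

A set $S\subset\mathbb N=\{1,2,\dots\}$ has *positive lower density* if $\liminf_{r\to\infty}\#(S\cap[1,r])/r>0$. Our main result is the following characterization (Corollary 2).

> Let $S_+,S_-\subset\mathbb N$. There is a model satisfying Assumption 1 with $\bar v_k=0$ for all large $k\notin S_+$ and $\bar w_k=0$ for all large $k\notin S_-$ if and only if both sets have positive lower density.

Necessity follows from Thm. 1. Under Assumption 1, a single entire function interpolates the fast coefficients on the positive integers and the slow coefficients on the remaining integers, up to signs. Its growth forces both sequences to change sign with positive lower density. In particular $T(f)\ge c/|f-1|$, so the order of the count in [9] cannot be improved for any such model.

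Sufficiency follows from Thm. 2, which produces the required model by an arbitrarily small perturbation of any given one. Thus the constant $c$ has no positive lower bound over all models.

Thm. 3 shows that the lower bound for the *fast* regime can fail if the *slow* part of Assumption 1 is dropped. The example has Poisson $A(\cdot)$ and $T(f)=2$ for every $f>1$.

#### Literature and motivation

In the single-timescale theorem of Bahadur and Rao [1] the exponent is linear. Multi-timescale models for overdispersed arrivals were studied on a logarithmic scale in [8], and exact asymptotics for special cases appeared in [7]. The expansions (2) are due to [9], where all coefficients are computed for a Poisson process with a Gamma clock. The sequel [10] treats infinite-server systems with Poisson $A(\cdot)$ and finds that the first sublinear coefficient is positive in both regimes. We know of no earlier result on the vanishing of the later coefficients for general processes.

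The lower bound uses classical tools. Interpolating Taylor coefficients by a Mellin transform is the idea behind Ramanujan's master theorem [6, Ch. XI]. Comparing sign changes with zeros of an interpolating function is Fabry's method; see [4]. Rubel [12] proved that Carlson's uniqueness theorem holds precisely for sets of integers of upper density one. The non-vanishing part of our lower bound also follows from Lemma 3 and his theorem, and our use of Carleman's formula on annuli is in the spirit of [11].

For the converse we use a product of Fuchs [5] and Thorin's generalized Gamma convolutions [3]. The main difficulty is to make a function with prescribed gaps arise from actual Lévy processes, in both regimes at once.

#### Organization

Section 2 proves the lower bound and Section 3 its converse. Section 4 gives examples, Section 5 treats overdispersed customer streams, and Section 6 concludes. One lemma is proved in the appendix.

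## 2. Lower bound

Assumption 1 is in force in this section and the next. The argument has four steps.

- In Section 2.1 we show that $\Lambda$ is analytic along $[0,\infty]$, endpoints included.
- In Section 2.2 we relate $T(f)$ to the coefficients (2), without any non-lattice condition.
- In Section 2.3 we interpolate the coefficients by an entire function.
- In Section 2.4 we count the zeros of that function.

### 2.1. Analysis of the twisting factor

For $y\in[b,u/a]$ define $t\in[0,t^\star]$ and $\vartheta\in[0,\vartheta^\star]$ by $\beta'(t)=y$ and $\alpha'(\vartheta)=u/y$. Both are real-analytic on this closed interval.

The function $t$ vanishes at $y=b$ and has positive derivative. The function $\alpha(\vartheta)$ vanishes at $y=u/a$ and has negative derivative. Hence $\psi=t/\alpha(\vartheta)$ is an analytic diffeomorphism from $[b,u/a]$ onto the arc $[0,\infty]$ of the Riemann sphere. This parametrizes the solutions of (1), and
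$$\Lambda=\beta(t)-ut\,\frac{\vartheta}{\alpha(\vartheta)}.$$
As $a>0$, the last quotient is analytic at $\vartheta=0$. This gives the following lemma, and with it the convergence of (2).

**Lemma 1.** *There are $r_0,\delta\in(0,1)$ such that $\Lambda$ extends holomorphically to a neighborhood, in the Riemann sphere, of*
$$\{|\psi|\le r_0\}\cup\{|\arg\psi|\le\delta\}\cup\{|\psi|\ge1/r_0\}.$$

### 2.2. Change of measure

We write $\asymp$ if the ratio of the two sides stays between positive constants.

**Lemma 2.** *With $\ell_n:=\min\{n,\varphi_n\}$, as $n\to\infty$,*
$$\xi_n(u)\asymp\ell_n^{-1/2}\,e^{\varphi_n\Lambda(\psi_n)}.$$
*If $\psi_n\to0$, only part (i) of Assumption 1 is needed.*

*Proof.* Let $(\vartheta,t)$ correspond to $\psi_n$. Then $t\asymp\min\{1,\psi_n\}$, so $\varphi_nt\asymp\ell_n$. Let $\mathbb Q_n$ be the measure obtained by twisting $C_n$ by $\vartheta$, and put $Z_n:=\vartheta(C_n-un)$. Then
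$$\xi_n(u)=e^{\varphi_n\Lambda(\psi_n)}\,\mathbb E_{\mathbb Q_n}\big(e^{-Z_n}1\{Z_n\ge0\}\big).$$
Under $\mathbb Q_n$ the variable $Z_n$ is centered and infinitely divisible, with log-moment generating function
$$z\mapsto\varphi_n\Big(\beta\Big(t\,\frac{\alpha((1+z)\vartheta)}{\alpha(\vartheta)}\Big)-\beta(t)-z\,ut\frac{\vartheta}{\alpha(\vartheta)}\Big).$$
This is $O(\varphi_nt)$ on a fixed complex disc around $0$, so the fourth cumulant is $O(\ell_n)$. Differentiating twice shows that the variance is $\asymp\varphi_nt(t+\vartheta)\asymp\ell_n$.

Thus $Z_n$ is distributed as a sum of $\lceil\ell_n\rceil$ i.i.d. centered variables with variance $\asymp1$ and bounded fourth moment. The Berry–Esséen inequality gives $\mathbb Q_n(j\le Z_n\le j+1)=O(\ell_n^{-1/2})$ uniformly in $j$. It also gives $\mathbb Q_n(0\le Z_n\le L)\ge\ell_n^{-1/2}$ for a large fixed $L$ and all large $n$. These two estimates prove the claim.

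If $\psi_n\to0$, the parametrization is used only near $y=b$, where part (i) suffices. $\square$

Distinct positive powers of $n$ are linearly independent modulo $O(\log n)$. Lemma 2 and (2) therefore yield
$$T(f)=\begin{cases}\#\{1\le k<f/(f-1):\bar v_k\ne0\},&f>1,\\ \#\{0\le k<f/(1-f):\bar w_k\ne0\},&f<1.\end{cases}\tag{3}$$

### 2.3. Interpolation of the coefficients

**Lemma 3.** *The function*
$$E(z):=-\frac{\sin\pi z}{\pi}\int_0^\infty\psi^{-z-1}\Lambda(\psi)\,d\psi,\qquad0<\operatorname{Re}z<1,$$
*extends to an entire function that is real on the real axis. It satisfies*
$$\bar v_k=(-1)^kE(k)\quad(k\ge1),\qquad \bar w_k=(-1)^{k+1}E(-k)\quad(k\ge0),\tag{4}$$
$$|E(x+iy)|\le C\,r_0^{-|x|}\,e^{(\pi-\delta)|y|}.\tag{5}$$

*Proof.* By Lemma 1 and $\Lambda(0)=0$, the ray of integration may be rotated to any angle $\phi\in[-\delta,\delta]$. Split it at $\psi_0:=r_0e^{i\phi}$ and $\psi_1:=e^{i\phi}/r_0$, and insert (2) in the two outer pieces. The integral becomes
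$$\sum_{k\ge1}\bar v_k\frac{\psi_0^{\,k-z}}{k-z}+\int_{\psi_0}^{\psi_1}\psi^{-z-1}\Lambda(\psi)\,d\psi+\sum_{k\ge0}\bar w_k\frac{\psi_1^{-k-z}}{k+z}.$$
Both $\sum|\bar v_k|r_0^k$ and $\sum|\bar w_k|r_0^k$ are finite. So this expression is meromorphic in the plane, and its residues give (4).

For (5), choose $\phi=-\delta\operatorname{sgn}y$. Then use $|\psi^{-z}|=|\psi|^{-x}e^{\phi y}$ and the bound $|\sin(\pi z)/(z-k)|\le\pi e^{\pi|y|}$ for $k\in\mathbb Z$. $\square$

### 2.4. Analysis of the sign changes

Let $N_+(R)$ be the number of sign changes in $(\bar v_k)_{k\le R}$ after zero terms are deleted. Define $N_-(R)$ in the same way for $(\bar w_k)_{k\le R}$.

*Few sign changes force many zeros* (cf. [4, Lemma 1]). Let $k<l$ be consecutive indices of non-zero coefficients. Then $E$ vanishes at the $l-k-1$ integers between them. If $\bar v_k\bar v_l>0$, then by (4) the number of zeros in $(k,l)$, counted with multiplicity, has the parity of $l-k$. In that case it is at least $l-k$. Summing, and adding the integer zeros at either end, we find:
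$$\text{an interval of length }L\text{ in }(0,R)\text{ contains at least }L-4-N_+(R)\text{ zeros of }E\text{ larger than }1.\tag{6}$$

*The growth of $E$ limits its zeros.* Put $k_R(y):=(y^{-2}-R^{-2})^+$. Let $r_je^{i\phi_j}$ be the zeros of $E\not\equiv0$ with $r_j>1$ and $|\phi_j|<\pi/2$. Carleman's formula [2, Ch. 1] states that, uniformly in $R\ge2$,
$$\sum_jr_jk_R(r_j)\cos\phi_j=\frac1{2\pi}\int_1^\infty k_R(y)\log|E(iy)E(-iy)|\,dy+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|E(Re^{i\phi})|\cos\phi\,d\phi+O(1).$$
By (5) and Jensen's formula, $\int_0^{2\pi}\big|\log|E(Re^{i\phi})|\big|\,d\phi=O(R)$. Hence the second term on the right is bounded.

Subtract the same formula at a radius $r\in[2,R)$, and put $h(y):=y\,(k_R(y)-k_r(y))\ge0$. Discarding the non-real zeros and using (5), we obtain
$$\sum_{\lambda>1:\,E(\lambda)=0}h(\lambda)\le\Big(1-\frac\delta\pi\Big)\int_0^\infty h(y)\,dy+C.$$
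The function $h$ is unimodal, supported on $[0,R]$ and bounded by $1/r$, and its integral is $\log(R/r)$. Applying (6) to its level sets shows that the left-hand side is at least $\log(R/r)-(N_+(R)+4)/r$. Consequently
$$N_+(R)+4\ge r\Big(\frac\delta\pi\log\frac Rr-C\Big).$$
Taking $R/r$ to be a large constant gives a linear lower bound on $N_+(R)$. The same argument for $-E(-z)$ handles $N_-(R)$.

### 2.5. Result

The preceding subsections prove the following theorem.

**Theorem 1.** *Under Assumption 1, the coefficients of both regimes are given by (4), for a single entire function $E$ of exponential type. Moreover,*
$$\liminf_{R\to\infty}\frac{N_+(R)}R>0,\qquad\liminf_{R\to\infty}\frac{N_-(R)}R>0.$$

Together with (3) and $T(f)\ge1$, this determines the order of $T(f)$.

**Corollary 1.** *Under Assumption 1 there is a constant $c>0$, depending on $A(\cdot)$, $B(\cdot)$ and $u$, such that for all positive $f\ne1$,*
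$$\frac c{|f-1|}\le T(f)\le1+\frac1{|f-1|}.$$

**Remark 1.** Truncate the fast exponent at a fixed index $M$, and let $k$ be the first index beyond $M$ with $\bar v_k\ne0$. For $1<f<k/(k-1)$, the resulting approximation of $\xi_n(u)$ misses a factor $\exp((\bar v_k+o(1))\,n^{f-k(f-1)})$. By Thm. 1, such a $k$ always exists, and overestimates and underestimates each occur for a set of $M$ of positive lower density. The slow regime behaves in the same way. $\Diamond$

## 3. Matching construction

Fix a model satisfying Assumption 1, and sets $S_+,S_-$ of positive lower density. We add one subordinator to $A(\cdot)$ to control the $\bar v_k$ (the *fast side*) and another to $B(\cdot)$ to control the $\bar w_k$ (the *slow side*). The sides are treated in parallel, with
$$(p^\star,S):=(\vartheta^\star,\{k\in\mathbb N:k+1\in S_+\})\quad\text{and}\quad(p^\star,S):=(t^\star,S_-),$$
respectively. A tilde marks quantities of the perturbed model.

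- Section 3.1 completes a given singular part to a function whose Taylor coefficients vanish on $\mathbb N\setminus S$.
- Section 3.2 builds small subordinators whose Legendre transforms contain a free holomorphic function.
- Section 3.3 shows that, in suitable coordinates, a change of the Legendre transform causes almost the same change of the exponent.
- Section 3.4 removes the remaining error by a fixed point argument.

Five parameters are chosen, in the order $\rho,\gamma,q,\epsilon,k_0$, and they are common to both sides. Constants $C$ depend only on $\rho$ and the kernels of Lemma 4. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ and are uniform in the functions involved. We write $\|\cdot\|_V$ for the supremum norm on $V$, and call $F$ *real* if $F(\bar z)=\overline{F(z)}$.

### 3.1. A kernel with prescribed coefficients

The density condition enters only through the next lemma, which is proved in Appendix A.

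**Lemma 4.** *If $S\subset\mathbb N$ has positive lower density, there is a real function $K$, holomorphic on a neighborhood of $[0,1]$, whose $k$-th Taylor coefficient at $0$ equals $1$ for every $k\in\mathbb N\setminus S$.*

Define
$$U_j:=\{z:\operatorname{dist}(z,[0,1])<j\rho\},\qquad D_j:=\{z:|z-1|\le j\rho\},\qquad V_{i,j}:=U_j\setminus D_i.$$
Fix $\rho\in(0,1/100)$ so small that, on both sides, $K(z/\zeta)$ is holomorphic and bounded for $z\in U_{13}$ and $\zeta\in D_3$. For an open set $V$, let $V^-$ consist of the points whose closed $\rho$-disc lies in $V$. In particular $V_{i,j}^-=V_{i+1,j-1}$.

Let $1\le i<j\le13$ be integers. By Cauchy's formula, a bounded holomorphic $F$ on $V_{i,j}$ splits uniquely as $F=F^{\rm in}+F^{\rm out}$. Here $F^{\rm in}$ is holomorphic on $U_j$, while $F^{\rm out}$ is holomorphic outside $D_i$ and vanishes at infinity. Both parts are bounded by $C\|F\|_{V_{i,j}}$.

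For $h$ bounded and holomorphic outside $D_2$, with $h(\infty)=0$, put
$$\mathcal Lh(z):=\frac1{2\pi i}\oint_{\partial D_3}h(\zeta)K(z/\zeta)\,\frac{d\zeta}\zeta,\qquad z\in U_{13}.$$
Then $\|\mathcal Lh\|_{U_{13}}\le C\sup|h|$. The $k$-th Taylor coefficient of $h$ at $0$ is $-\frac1{2\pi i}\oint_{\partial D_3}h(\zeta)\zeta^{-k-1}d\zeta$. Therefore
$$\text{the $k$-th Taylor coefficient of }h+\mathcal Lh\text{ at }0\text{ vanishes for all }k\in\mathbb N\setminus S.\tag{7}$$

### 3.2. A family of small subordinators

We use the Stieltjes representation theorem [13, Ch. 7] in the following form. Let $c>0$. Suppose that a function is holomorphic off $[c,\infty)$, maps the upper half-plane into itself, is positive on $(-\infty,c)$, and vanishes at $-\infty$. Then it equals $\kappa'$, where
$$\kappa(p)=\int_{[c,\infty)}\log\frac y{y-p}\,\nu(dy)\tag{8}$$
for a positive measure $\nu$ with $\int\nu(dy)/y<\infty$. This $\kappa$ is the exponent of a driftless subordinator with Lévy density $x^{-1}\int e^{-xy}\nu(dy)$, a *generalized Gamma convolution* [3].

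We specify $\kappa$ through its Legendre transform $I(m)$, whose derivative $p(m)$ is the inverse of $\kappa'$. For a large integer $q$, introduce coordinates $\omega$ and $z$ by
$$\omega=1-qm=\frac{z+\rho}8.$$
Thus $m=m_q-z/(8q)$ with $m_q:=(1-\rho/8)/q$. Let $c_q\to p^\star$ solve $\alpha'(c_q)+m_q=u/b$ on the fast side and $\beta'(c_q)+m_q=u/a$ on the slow side. Put
$$p_q:=c_q-\frac{(\omega^q-q^{-q})^2}{1-\omega^q}.$$
As $\omega$ runs through $(1/q,1)$, this function decreases from $c_q$ to $-\infty$. Let $\omega_0,m_0,z_0$ be the coordinates of its zero there. Since $p_q\to p^\star>0$ locally uniformly on $|\omega|<1$, we have $\omega_0\to1$. Hence $m_0=o(1/q)$ and $z_0\to8-\rho$.

Let $I_q(m):=\int_{m_0}^mp_q\,dm$, which is holomorphic for $|\omega|<1$. For $|z|<5$ we have $|\omega|<2/3$, and therefore
$$m=O(1/q),\qquad I_q=O(1/q),\qquad p_q=c_q+O(q^{-3}).\tag{9}$$

We now perturb $I_q$. Let $\mathcal K$ be the set of real holomorphic functions $g$ on $U_{12}$ with $\|g\|_{U_{12}}\le\epsilon$. With the topology of locally uniform convergence, $\mathcal K$ is compact and convex. For $\gamma\in(0,\rho/2)$, let $\Gamma$ be the segment from $1-i\gamma$ to $1+i\gamma$, and define
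$$\mathcal Cg(z):=\frac1{2\pi i}\int_\Gamma\Big(\frac{z-z_0}{\zeta-z_0}\Big)^2\frac{g(\zeta)}{\zeta-z}\,d\zeta,\qquad F_g:=g-\mathcal Cg.$$
As $\Gamma$ has length $2\gamma$,
$$\|\mathcal Cg\|_{V_{1,12}}\le C\gamma\epsilon.\tag{10}$$

On the rectangle $W:=\{-2\rho<\operatorname{Re}z<9,\ |\operatorname{Im}z|<\gamma/2\}$ define
$$\hat F_g:=\begin{cases}F_g,&\operatorname{Re}z<1,\\-\mathcal Cg,&\operatorname{Re}z>1.\end{cases}$$
The boundary value of $\mathcal Cg$ on the left of $\Gamma$ exceeds that on the right by $g$. Hence $\hat F_g$ extends to a real holomorphic function on $W$. Deforming $\Gamma$ into the semicircle on the side away from $z$ shows that $\|\hat F_g\|_W\le C\epsilon$. Also, $\hat F_g$ and its derivative vanish at $z_0$. Put
$$I_g:=I_q+\hat F_g,\qquad p_g:=p_q+\frac{d\hat F_g}{dm}.$$

**Lemma 5.** *Let $q$ be large, and let $\epsilon$ be small given $q$. For each $g\in\mathcal K$ there is an exponent $\kappa_g$ of the form (8), with $c>p^\star/2$, such that:*

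*(i) $\kappa_g'(0)=m_0$, and $|\kappa_g'|\le3/q$ on the disc $|p|<p^\star/2$;*

*(ii) for real $z$ with $|z|<\rho/2$ we have $p_g<c$, $\ \kappa_g'(p_g)=m$ and $\kappa_g(p_g)=mp_g-I_g$;*

*(iii) on the disc in (i), $\kappa_g$ depends continuously on $g$.*

*Proof.* Use the coordinate $\chi$ in the unit disc, defined by $\omega=(1+\chi)^{1/q}$ with the principal branch. For large $q$ this disc corresponds to a relatively compact subset of $W$, and $|m|\le3/q$ on it. With $R:=1-q^{-q}$,
$$p_q=c_q+\frac{(\chi+R)^2}\chi=c_q+4R+\frac{(\chi-R)^2}\chi.$$
Keep $q$ fixed and let $\epsilon\to0$. Then $p_g-p_q\to0$ uniformly in $\chi$ and $g$. So $p_g$ has simple real critical points near $-R$ and $R$. Their critical values $c$ and $d$ tend to $c_q$ and $c_q+4R$.

By Rouché's theorem, each of $\chi(p_g-c)$ and $\chi(p_g-d)$ has one double zero and no other zero in the disc. They are thus the squares of real holomorphic functions $\sigma_1\to\chi+R$ and $\sigma_2\to\chi-R$, with locally uniform convergence.

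The function $\sigma:=(\sigma_1+\sigma_2)/(\sigma_1-\sigma_2)$ tends to $\chi/R$. For small $\epsilon$ it therefore has a real univalent inverse on a neighborhood of $|\sigma|\le1$. From $\sigma_1^2-\sigma_2^2=(d-c)\chi$ we get $\sigma(0)=0$ and
$$p_g=c+\frac{d-c}4\,\frac{(\sigma+1)^2}\sigma.$$
The right-hand side maps $|\sigma|<1$ conformally onto the complement of $[c,d]$ in the sphere.

Thus $m$ is a real univalent function of $p$ on that complement. It vanishes at infinity and is positive and increasing on $(-\infty,c)$. By univalence it takes real values only on the real axis, so it preserves the upper half-plane. It is therefore $\kappa_g'$ for an exponent of the form (8).

For large $q$ and small $\epsilon$, the interval $\rho/16<\omega<1$ lies between the left critical point, where $\omega\approx1/q$, and the pole. On this interval $p_g<c$ and $\kappa_g'(p_g)=m$. There the functions $\kappa_g(p_g)$ and $mp_g-I_g$ have the same derivative. Both vanish at $m_0$, because $p_g$ and $I_g$ do. This proves (i) and (ii).

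Finally, $\kappa_g'$ near $0$ is the local inverse of $p_g$ near $m_0$, so it is continuous in $g$. Vitali's theorem gives (iii). $\square$

### 3.3. Analysis of the perturbed exponent

Consider one side. Suppose that the process added on the *other* side is zero or one of those in Lemma 5. By Lemma 5(i), when working on the fast side we have $\tilde\beta\to\beta$ uniformly near $0$ and $\tilde b=b+o(1/q)$. When working on the slow side we have $\tilde\alpha\to\alpha$ uniformly near $0$ and $\tilde a=a+o(1/q)$.

We encode (1) in a holomorphic map $\Phi:(m,I,p)\mapsto(x,J,\dot J)$, defined on a fixed neighborhood of $(0,0,p^\star)$ in $\mathbb C^3$. Eventually $(x,J)$ will be $(\psi,\tilde\Lambda/\psi)$ on the fast side and $(1/\psi,\tilde\Lambda)$ on the slow side.

- *Fast side.* Put $s:=\alpha(p)+mp-I$ and $\Upsilon(y):=\tilde\beta(y)/y$. Let $t$ be the solution near $0$ of $\tilde\beta'(t)(\alpha'(p)+m)=u$. Set
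$$x:=t/s,\qquad J:=s\,\Upsilon(xs)-up,\qquad\dot J:=s^2\,\Upsilon'(xs).$$
- *Slow side.* Put $\Upsilon(y):=\tilde\alpha^{-1}(y)/y$, using the local inverse at $0$. Let $\vartheta$ be the solution near $0$ of $\tilde\alpha'(\vartheta)(\beta'(p)+m)=u$. Set
$$x:=\tilde\alpha(\vartheta)/p,\qquad J:=\beta(p)+mp-I-up\,\Upsilon(xp),\qquad\dot J:=-up^2\,\Upsilon'(xp).$$

In the first case $\partial_s(s\Upsilon(xs))=\tilde\beta'(t)$, and in the second $\partial_p(p\Upsilon(xp))=1/\tilde\alpha'(\vartheta)$. Differentiation therefore gives
$$dJ-\dot J\,dx=\mu\,(dI-p\,dm),\tag{11}$$
with $\mu=-\tilde\beta'(t)$ and $\mu=-1$, respectively. Write $\mu^\star=-b$, respectively $\mu^\star=-1$, for the limit of $\mu$ at $(0,0,p^\star)$.

Taking the wedge product of (11) with its exterior derivative shows that the Jacobian of $\Phi$ is $\mu^2\ne0$. Also, $\Phi$ converges uniformly as $q\to\infty$. After shrinking the neighborhood, $\Phi$ is thus injective for all large $q$. Its inverse is defined and uniformly Lipschitz on a fixed neighborhood of $\lim\Phi(0,0,p^\star)$.

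The equations for $t$ and $\vartheta$ allow us to factor
$$x=\Xi\cdot\big(u/\tilde b-\alpha'(p)-m\big),\qquad\text{respectively}\qquad x=\Xi\cdot\big(u/\tilde a-\beta'(p)-m\big).\tag{12}$$
Here $\Xi$ is holomorphic and converges uniformly. Its limit $\Xi^\star$ at $(0,0,p^\star)$ equals $b^2/(u\beta''(0)\alpha(\vartheta^\star))$, respectively $a^3/(u\alpha''(0)t^\star)$, and is positive. We rescale $x$ by putting $\zeta:=8qx/\Xi^\star$.

**From $I$ to $J$.** Let $V\subset\{|z|<5\}$ be open, and let $F$ be holomorphic with $\|F\|_V\le q^{-4}$. Apply $\Phi$ to the triples $(m,I,dI/dm)$ of $I=I_q+F$.

At distance at least $\rho/4$ from the complement of $V$, Cauchy's estimate gives $dF/dm=O(q^{-3})$. By (9) and the choice of $c_q$, the bracket in (12) then equals $z/(8q)+o(1/q)$. Hence $\zeta=z+o(1)$.

By Rouché's theorem, each $\zeta\in V^-$ has exactly one preimage $z$ within distance $\rho/2$, and this preimage is holomorphic in $\zeta$. So $J$ becomes a holomorphic function $J_F(\zeta)$ on $V^-$, and $dJ_F/dx=\dot J$ by (11). In particular, $F=0$ yields a function $J_0$ that is holomorphic and uniformly bounded on $|\zeta|<4$. Define
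$$\mathcal NF:=(J_F-J_0)/\mu^\star.$$

**From $J$ to $I$.** Let $V\subset\{|\zeta|<3\}$ be open, and let $H$ be holomorphic with $\|H\|_V\le q^{-4}$. At distance at least $\rho/4$ from the complement of $V$, the triples $(x,J,dJ/dx)$ of $J=J_0+\mu^\star H$ are within $O(q^{-3})$ of those of $J_0$. Their images under $\Phi^{-1}$ therefore satisfy $z=\zeta+o(1)$. As before, these images are the triples of a holomorphic function of $z\in V^-$. We denote it by $I_q+\mathcal MH$.

The operators $\mathcal N$ and $\mathcal M$ map $0$ to $0$, commute with restriction, and preserve real functions. For fixed $q$, Hurwitz's theorem shows that they are continuous under locally uniform convergence of their argument and of the exponent added on the other side.

**Lemma 6.** *For large $q$, the following holds for all open $V\subset\{|z|<3\}$ and all holomorphic $F,F_1,F_2$ bounded by $q^{-4}/2$ on $V$. First,*
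$$\|(\mathcal NF_1-\mathcal NF_2)-(F_1-F_2)\|_{V^-}\le\tfrac1{20}\|F_1-F_2\|_V,\tag{13}$$
*and the same is true for $\mathcal M$. Second, $\mathcal M\mathcal NF=\mathcal N\mathcal MF=F$ on $(V^-)^-$.*

*Proof.* Fix $\zeta\in V^-$. For $\tau\in[0,1]$, let $z_\tau$ be its preimage for the function $F_2+\tau(F_1-F_2)$. Along the resulting curve of triples, $dx=0$ and $dI-p\,dm=(F_1-F_2)(z_\tau)\,d\tau$. Integrating (11) gives
$$\mathcal NF_1(\zeta)-\mathcal NF_2(\zeta)=\int_0^1\frac\mu{\mu^\star}\,(F_1-F_2)(z_\tau)\,d\tau.$$
Since $\mu/\mu^\star=1+o(1)$ and $z_\tau=\zeta+o(1)$, Cauchy's estimate yields (13). The proof for $\mathcal M$ is the same, with $\mu^\star/\mu$ as the factor.

By (13) the two compositions are defined. They equal the identity because $\Phi$ and $\Phi^{-1}$ are inverse to each other and the preimages are unique. $\square$

### 3.4. The fixed point

Given a pair of functions in $\mathcal K$, one for each side, we form a new pair. On each side we write $g$ for the function of that side. The other function determines $J_0$, $\mathcal N$ and $\mathcal M$ through Lemma 5.

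We require $\epsilon\le q^{-4}/10$. With the choice of $\gamma$ below, all arguments of $\mathcal N$ and $\mathcal M$ are then within the range of Lemma 6.

- Put $h:=(\mathcal NF_g)^{\rm out}$, splitting on $V_{2,11}$. Since $\mathcal Ng$ is holomorphic on all of $U_{11}$, we have $h=(\mathcal NF_g-\mathcal Ng)^{\rm out}$. By (10) and (13), $\sup|h|\le C\gamma\epsilon$.
- Let $P$ be the Taylor polynomial of $J_0$ at $0$ of degree $k_0$. As $J_0$ is uniformly bounded on $|\zeta|<4$, one choice of $k_0$ makes $|P-J_0|\le|\mu^\star|\gamma\epsilon$ on $U_{13}$ for all pairs. Put
$$H:=h+\mathcal Lh+(P-J_0)/\mu^\star,$$
so that $\|H\|_{V_{2,13}}\le C\gamma\epsilon$.
- The new function is $(\mathcal MH+\mathcal Cg)^{\rm in}$, splitting on $V_{3,12}$. It is real, holomorphic on $U_{12}$, and bounded by $C\gamma\epsilon$.

The constants $C$ do not depend on $\gamma$, $q$ or $\epsilon$. We first choose $\gamma$ so that $C\gamma\le1$ in (10) and in these three bounds. We then choose $q$, $\epsilon$ and $k_0$, in this order.

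The construction is now a continuous map of $\mathcal K\times\mathcal K$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. We claim that at this fixed point $\mathcal NF_g=H$ on each side.

Put
$$\Delta_1:=\mathcal MH-F_g,\qquad\Delta_2:=H-\mathcal NF_g.$$
The fixed point equation says that $\Delta_1^{\rm in}=0$. So $\Delta_1$ extends holomorphically outside $D_3$ and vanishes at infinity. The definition of $h$ says that $\Delta_2^{\rm out}=0$. So $\Delta_2$ extends holomorphically to $U_{11}$.

Let $|\cdot|_j$ denote the maximum modulus on $\partial D_j$. Apply Lemma 6 for $\mathcal N$ on the annulus $6\rho<|z-1|<10\rho$, and for $\mathcal M$ on the annulus $3\rho<|z-1|<7\rho$. With the maximum principle, this gives
$$|\Delta_2-\Delta_1|_8\le\tfrac1{20}|\Delta_1|_6,\qquad|\Delta_1|_6\le|\Delta_1|_5\le2|\Delta_2|_7.$$
Inside $D_8$, the Cauchy integral of $\Delta_2-\Delta_1$ over $\partial D_8$ equals $\Delta_2$. Hence
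$$|\Delta_2|_7\le8\,|\Delta_2-\Delta_1|_8\le\tfrac45|\Delta_2|_7.$$
So $\Delta_2=0$, as claimed. Near $\zeta=0$ we have thus obtained
$$J_{F_g}=P+\mu^\star(h+\mathcal Lh).\tag{14}$$

### 3.5. Result

Add to $A(\cdot)$ and $B(\cdot)$ the subordinators of Lemma 5 that belong to the fixed point. For large $q$ we still have $u>\tilde a\tilde b$.

A small real $\zeta$ has a real preimage $z$ with $|z|<\rho/2$. Near that point $F_g=\hat F_g$, so Lemma 5(ii) applies to the corresponding triple. For $\zeta=0$, (12) shows that $p$ solves the relevant equation of Assumption 1 for the perturbed model. This $p$ is close to $p^\star$ and smaller than $c$, so it is interior to the domain.

For small $x>0$, the definition of $\Phi$ reduces to (1) for the perturbed model. It gives $J_{F_g}=\tilde\Lambda(x)/x$ on the fast side and $J_{F_g}=\tilde\Lambda(1/x)$ on the slow side. By (7) and (14), the Taylor coefficients of these functions vanish at all $k>k_0$ outside $S$.

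The construction can also be run on one side only, with nothing added on the other. The twisting factor of the untreated side then persists by continuity. We have proved the following.

**Theorem 2.** *Let $(A,B,u)$ satisfy Assumption 1, and let $S_+,S_-\subset\mathbb N$ have positive lower density. There are subordinators $X(\cdot)$ and $Y(\cdot)$ of the form (8), with arbitrarily small means and independent of each other and of $(A,B)$, such that $(A+X,B+Y,u)$ satisfies Assumption 1 and its coefficients obey*
$$\bar v_k=0\ \text{ for all large }k\notin S_+,\qquad\bar w_k=0\ \text{ for all large }k\notin S_-.$$
*If only the first conclusion is required, one can take $Y=0$. If only the second is required, one can take $X=0$.*

**Corollary 2.** *For $S_+,S_-\subset\mathbb N$, a model satisfying Assumption 1 and both conclusions of Thm. 2 exists if and only if both sets have positive lower density. Moreover, for each $\varepsilon>0$ some model satisfying Assumption 1 has*
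$$\limsup_{f\to1}|f-1|\,T(f)\le\varepsilon.$$

The first statement combines Thms. 1 and 2. For the second, let $S_\pm$ consist of the multiples of an integer larger than $1/\varepsilon$, and use (3).

## 4. Examples

We revisit the two models of [9, Section 4]. In both, the Poisson process has rate $\lambda$, the Gamma process has shape $r$ and rate $\mu$, and $\varrho:=\lambda r/(\mu u)<1$.

They also illustrate a general restriction on convergence. Let $|\psi|<R_+$ and $|\psi|>R_-$ be the open domains of convergence of the two series (2). Under Assumption 1,
$$R_+\le R_-.\tag{15}$$
Otherwise the two sums would agree on an annulus, by Lemma 1. They would then define a non-constant holomorphic function on the sphere, which is impossible.

### 4.1. A Poisson process with a Gamma clock

With $\zeta_1:=\lambda/\mu$ and $\zeta_2:=u/r$, solving (1) gives
$$\Lambda(\psi)=u\psi\log\varrho-(r+u\psi)\log\frac{1+\zeta_1\psi}{1+\zeta_2\psi}.$$
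By Carlson's theorem [2, Ch. 9], an entire function obeying (5) is determined by its values on $\mathbb N$. Comparing with the Taylor coefficients of $\Lambda$ therefore identifies
$$E(z)=r\,\frac{\zeta_1^z-\zeta_2^z}z-u\,\frac{\zeta_1^{z-1}-\zeta_2^{z-1}}{z-1}.$$
The resemblance between the fast and slow formulas noted in [9] is thus an instance of (4). Here $R_+=r/u$ and $R_-=\mu/\lambda$, so both series diverge on an interval whose endpoints have ratio $1/\varrho$.

### 4.2. A Gamma process with a Poisson clock

Now
$$\Lambda(\psi)=\frac\lambda\varrho\Big((1+r\psi)\,\varrho^{1/(1+r\psi)}-r\psi\Big)-\lambda.$$
The only singularity is at $\psi=-1/r$. Hence $R_+=R_-=1/r$, and equality in (15) is attained.

## 5. Application to overdispersed customer streams

In the customer model of [8, 9], $A(\cdot)$ is a Poisson process with rate $\lambda$, and $B(\cdot)$ describes the accumulated random intensity. Part (i) of Assumption 1 is then automatic. We construct an intensity for which the fast series terminates.

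### 5.1. Setup

Fix $u>0$, $\varrho\in(0,1)$ and $\bar v>0$. Put $y_0:=1/\varrho$ and $c_0:=u/(2\bar v)$, and define
$$L(y):=\log y+\frac1y,\qquad M(y):=(y-1)\big(L(y)-L(y_0)\big).$$
We have $M(1)=M(y_0)=0$, and $M'>0$ on $[y_0,\infty)$. So the largest zero $y_1$ of $M'$ lies in $(1,y_0)$, and $M(y_1)<0$. Define $\beta$ by $\beta(0)=0$ and
$$\beta'\big(-c_0\lambda M(y)\big)=\frac u{\lambda y},\qquad y>y_1.\tag{16}$$

### 5.2. Existence of the subordinator

For $y=re^{i\phi}$ with $0<\phi<\pi$,
$$\frac{\operatorname{Im}M(y)}{r\sin\phi}=\log r+\frac1{r^2}-L(y_0)+\phi\cot\phi-\frac\phi{r\sin\phi}.$$
The right-hand side has negative derivative in $\phi$, and runs from $M'(r)$ to $-\infty$. For $r>y_1$ it therefore has a unique zero $\phi(r)$. This zero is continuous in $r$ and tends to $0$ as $r\downarrow y_1$.

On $\Omega:=\{r>y_1,\ 0<\phi<\phi(r)\}$ we have $\operatorname{Im}M>0$. Moreover, $M$ is real on $\partial\Omega$, and $M(y)\to\infty$ as $y\to\infty$. Thus $M$ maps $\Omega$ properly onto the upper half-plane.

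The derivative $M'$ does not vanish on the open ray $(y_1,\infty)$. Nor does it vanish on the curve $\phi=\phi(r)$, where $\partial_\phi\operatorname{Im}M<0$. So $M$ is strictly monotone on each, starting from $M(y_1)$. The ray is mapped onto $(M(y_1),\infty)$, and the curve must then be mapped onto $(-\infty,M(y_1))$. Hence $M$ has degree one on $\Omega$.

By reflection, the inverse $M^{-1}$ is holomorphic off $(-\infty,M(y_1)]$, preserves both half-planes, and has no zeros. It follows that
$$\beta'(t)=\frac u{\lambda\,M^{-1}(-t/(c_0\lambda))}$$
meets the conditions preceding (8), with $c=-c_0\lambda M(y_1)>0$. So $\beta$ is the exponent of a driftless subordinator $B(\cdot)$. It is finite near the origin, and $\lambda b=\varrho u$.

### 5.3. Result

For $y\in(y_1,y_0)$, put $\vartheta=\log y$ and $\psi=c_0(L(y_0)-L(y))$. Then $\psi\alpha(\vartheta)=-c_0\lambda M(y)$, so (16) is exactly (1). Differentiating the definition of $\Lambda$ and using (1), we get
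$$\Lambda'(\psi)=\frac u{\lambda y}\,\lambda(y-1)-u\log y=u\big(1-L(y_0)\big)+2\bar v\psi.$$
Together with $\Lambda(0)=0$ and Lemma 2, this proves our last result.

**Theorem 3.** *Let $A(\cdot)$ be a Poisson process with rate $\lambda$, and fix $u>0$, $\varrho\in(0,1)$ and $\bar v>0$. The subordinator defined by (16) has $\lambda b=\varrho u$. At the level $u$ it satisfies $\bar v_2=\bar v$ and $\bar v_k=0$ for all $k\ge3$. For every sequence $\psi_n\to0$, however slowly it converges,*
$$\xi_n(u)\asymp\frac1{\sqrt n}\exp\Big((1-\varrho+\log\varrho)\,un+\bar v\,n\psi_n\Big).$$
*In particular, $T(f)=2$ for all $f>1$.*

**Remark 2.** Differentiating (16) at $y_0$ gives $\beta''(0)=2\bar v/(\lambda^2(y_0-1)^2)$. The example can therefore match any mean intensity below $u/\lambda$ and any positive variance. By Thm. 1 it violates part (ii) of Assumption 1; indeed $\lambda\beta'<u/y_1<u$ in (16). $\Diamond$

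## 6. Discussion and concluding remarks

Under Assumption 1, the sublinear terms of [9] are unavoidable, and their number has exact order $1/|f-1|$ as $f\to1$. Up to finitely many indices, positive lower density is exactly what a set needs in order to carry the non-zero terms. The sets for the two regimes can be chosen independently, although both sequences come from one entire function.

#### Follow-up research

Two questions are not settled here.

- Thm. 2 gives no useful bound on the number $k_0$ of exceptional indices. Which patterns of zeros are possible among the first coefficients?
- The processes in Thms. 2 and 3 depend on $u$. Can a single pair of processes have sparse coefficients at several prescribed levels?

## References

[1] R. R. Bahadur and R. Ranga Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31, 1015–1027.

[2] R. P. Boas (1954). *Entire Functions.* Academic Press.

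[3] L. Bondesson (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer.

[4] A. Eremenko (2007). Densities in Fabry's theorem. arXiv:0709.2360.

[5] W. H. J. Fuchs (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* 42, 91–105.

[6] G. H. Hardy (1940). *Ramanujan: Twelve Lectures on Subjects Suggested by His Life and Work.* Cambridge University Press.

[7] M. Heemskerk, J. Kuhn and M. Mandjes (2017). Rare-event analysis of mixed Poisson random variables, and applications in staffing. arXiv:1703.01797.

[8] M. Heemskerk, J. van Leeuwaarden and M. Mandjes (2017). Scaling limits for infinite-server systems in a random environment. *Stochastic Systems* 7, 1–31.

[9] M. Heemskerk and M. Mandjes (2018). Exact asymptotics for a multi-timescale model, with applications in modeling overdispersed customer streams. arXiv:1801.02999.

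[10] M. Heemskerk and M. Mandjes (2019). Exact asymptotics in an infinite-server system with overdispersed input. arXiv:1909.10263.

[11] P. Malliavin and L. A. Rubel (1961). On small entire functions of exponential type with given zeros. *Bull. Soc. Math. France* 89, 175–206.

[12] L. A. Rubel (1956). Necessary and sufficient conditions for Carlson's theorem on entire functions. *Trans. Amer. Math. Soc.* 83, 417–429.

[13] R. L. Schilling, R. Song and Z. Vondraček (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

## Appendix A. Proof of Lemma 4

Notation in this appendix is local, and constants may depend on $S$.

### A.1. Thinning the set

Choose $\sigma\in(0,1/2)$ such that the lower density of $S$ exceeds $2\sigma$, and an integer $L>1/\sigma$. For large $j$ the block $(L^j,L^{j+1}]$ contains at least $\sigma L^{j+1}$ points of $S$. Their reciprocals sum to at least $\sigma$.

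From each such block, keep a subset whose reciprocals sum to a number in $[\sigma,\sigma+L^{-j}]$. The resulting set $S'\subset S$ satisfies
$$\sum_{\lambda\in S',\,\lambda\le r}\frac1\lambda=\delta\log(1+r)+O(1),\qquad\delta:=\frac\sigma{\log L}<1.$$

### A.2. Analysis of a Fuchs product

For $\operatorname{Re}z>-1$ and a large constant $c_1$, put
$$G(z):=e^{-c_1z}(1+z)^{-2\delta z}\prod_{\lambda\in S'}\frac{\lambda-z}{\lambda+z}\,e^{2z/\lambda}.$$
This function is real and holomorphic. Its zeros are simple and form the set $S'$. Let $z=x+iy$ with $x\ge0$. The product contributes to $\log|G(z)|$ as follows.

- Each full factor with $\lambda>2|z|$ contributes $O(x|z|^2/\lambda^3)$, since $|\operatorname{Re}z^{2j+1}|\le(2j+1)x|z|^{2j}$. The total is $O(x)$.
- The exponentials with $\lambda\le2|z|$ contribute $2\delta x\log|1+z|+O(x)$.
- The fractions with $\lambda\le2|z|$ contribute $-\frac12\sum\log(1+4\lambda x/|\lambda-z|^2)\le0$.

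The last sum is $O(x)$ if $|y|\ge x$, as it then has at most $2|z|$ terms, each $O(x/|z|)$. It is also $O(x)$ if $|y|<x$ and $x\in\frac12+\mathbb Z$, by comparison with $\sum_{k\in\mathbb Z}\log(1+12x^2/(k-x)^2)$.

Furthermore,
$$\log|(1+z)^{-2\delta z}|=-2\delta x\log|1+z|+2\delta y\arg(1+z),$$
and $y\arg(1+z)$ lies between $\frac\pi2|y|-(1+x)$ and $\frac\pi2|y|$. For $c_1$ large enough we conclude that
$$|G(z)|\le Ce^{-x}\quad\text{if }|y|\le1,\tag{17}$$
$$|G(z)|\ge e^{-C(1+x)+\pi\delta|y|}\quad\text{if }|y|\ge x\text{ or }x\in\tfrac12+\mathbb Z.\tag{18}$$

### A.3. The kernel

For $x>0$ and $y\ne0$, define
$$Q(z):=-i\pi\operatorname{sgn}y+\frac1{G(z)}\int_0^\infty\frac{G(s)}{s-z}\,ds.$$
Across the positive axis the integral jumps by $2\pi iG(x)$, so the jumps of the two terms of $Q$ cancel. Thus $Q$ is real and meromorphic for $x>0$, with at most simple poles, all in $S'$.

For $x\ge1/2$ the integral is bounded. To see this, replace the path by one running from $0$ to $-i\operatorname{sgn}y$ and then horizontally to the right, and use (17). Hence, by (18),
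$$|Q(z)-\pi\cot\pi z|\le e^{C(1+x)-\pi\delta|y|}\tag{19}$$
whenever $x\ge1/2$ and either $|y|\ge x$ or $x\in\frac12+\mathbb Z$.

It follows that
$$K(\psi):=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\big(Q(z)-\pi\cot\pi z\big)\,\psi^z\,dz$$
is real and holomorphic in the sector $|\arg\psi|<\pi\delta$. For small $\psi>0$, (19) allows us to shift the line of integration to the right through the half-integers. The shifted integrals tend to zero, so
$$K(\psi)=\sum_{k\ge1}\big(1-\operatorname{Res}_{z=k}Q\big)\,\psi^k.$$
This convergent series extends $K$ to a disc around $0$. Together with the sector, the disc covers a neighborhood of $[0,1]$. The $k$-th coefficient equals $1$ for every $k\in\mathbb N\setminus S$, as required. $\square$
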